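# Time-uniform rates for interacting particle approximations of stable Lipschitz measure-valued systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Del Moral's $N$-particle approximation of a dynamical system $\eta_n=\phi_n(\eta_{n-1})$ of probability measures. The maps are Lipschitz for a Kantorovich norm, such as total variation, and need not be differentiable. Del Moral's theorem gives an error of order $N^{-1/2}$, with a constant that may grow exponentially in time, when each integral $\phi_n(\mu)f$ is controlled by finitely many integrals of $\mu$. We replace the finite sets by arbitrary classes of functions whose Rademacher complexities have a common bound $r(N)$, and obtain an error of order $N^{-1/2}+r(N)$. The estimate is uniform in time if the Lipschitz constants of the flow decay geometrically and, for an unbounded metric, the particles have bounded second moments. For such stable flows in total variation, a uniform one-step bias of order $N^{-s}$, $0<s\le1$, gives by itself the time-uniform rate $N^{-s/(1+s)}$. In total variation, both rates are optimal in the worst case.

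*Key words and phrases.* Measure-valued processes, interacting particle systems, empirical processes, Enflo type, nonlinear filtering.

## 1. Introduction

### 1.1. Measure-valued processes

Let $E$ be a Polish space, and consider a sequence of probability measures on $E$ satisfying

$$\eta_n=\phi_n(\eta_{n-1}),\qquad n\ge1. \tag{1}$$

The particle method of Del Moral [6] draws $N$ conditionally independent points from $\phi_n(\eta^N_{n-1})$ and takes their empirical measure as $\eta_n^N$. Theorem 1 of [6] proves convergence at each fixed time under continuity assumptions. Theorem 2 of [6] assumes that, for all $f$ and $\nu$, there are a constant $\alpha_n(\nu,f)$ and a *finite* set $\mathcal H_n(\nu,f)$ with

$$|\phi_n(\mu)f-\phi_n(\nu)f|\le\alpha_n(\nu,f)\sum_{h\in\mathcal H_n(\nu,f)}|\mu h-\nu h|\qquad\text{for all }\mu. \tag{2}$$

It concludes that $E|\eta_n^Nf-\eta_nf|^2\le A_n(f)/N$. The constants of (2) are multiplied together in $A_n(f)$.

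One expects stability of (1) to prevent this growth, but the norms do not match. Stability is usually known in total variation or in a Wasserstein distance. An empirical measure is at total variation distance one from a nonatomic law. In dimension $d\ge3$ its Wasserstein error is typically of order $N^{-1/d}$ [12].

We overcome this mismatch without differentiating the maps. Call (1) *stable* if the Lipschitz constant of $\phi_n\circ\cdots\circ\phi_{p+1}$ decays geometrically in $n-p$.

Our main result, Theorem 2, allows a supremum over an infinite class on the right of (2). The complexity of the classes must be bounded uniformly in $\nu$ and $f$. This uniformity is not required in [6], although it holds in both examples given there. In return, the complexity enters the error only to the first power, whatever the time. A stable system whose classes have complexity $O(N^{-1/2})$, uniformly in time, is therefore approximated at the Monte Carlo rate uniformly in time. A moment bound is also needed if the metric is unbounded. In total variation, the complexity of a class is equivalent to its worst-case error under independent sampling, and the resulting order is optimal for every class.

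Theorem 1 dispenses with (2). For a homogeneous system that is stable in total variation, convergence holds uniformly in time and in the initial law if and only if the one-step bias tends uniformly to zero. A bias of order $N^{-s}$, $0<s\le1$, gives the rate $N^{-s/(1+s)}$, and this exponent is sharp. In particular, the Monte Carlo rate for one step guarantees only $N^{-1/3}$ for two steps, and nothing more is lost afterwards.

Section 2 contains two estimates for Lipschitz functions of an empirical measure. Section 3 contains the convergence theorems, the lower bounds and examples. Section 4 treats filtering equations with feedback.

### 1.2. Earlier work

For Feynman–Kac and filtering equations, time-uniform estimates go back to Del Moral and Guionnet [7] and Del Moral and Miclo [9]. Noncompact models are studied in [3, 11, 19, 20], and uniformity over classes of functions in [8]. These works use the particular form of Bayes' rule.

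For general systems, the closest result is that of Del Moral and Rio [10]. They allow an integral in place of the sum in (2) and obtain time-uniform concentration at the Monte Carlo scale. They assume a first-order expansion of the flow and stability estimates for the terms of that expansion. Differentiability in the measure is also the basis of [4, 5, 16] in continuous time.

Without differentiability, Wasserstein contraction gives time-uniform bounds at rates limited by the Wasserstein error of an empirical measure [2, 17]. Sznitman's coupling [18] gives better rates for McKean–Vlasov models, but it is uniform in time only when the coupled particles themselves contract. We know of no earlier result that derives the time-uniform Monte Carlo rate from (2) and Lipschitz stability of the flow alone.

We borrow three ideas. The interpolation in Lemma 2 is the one by which Ivanisvili, van Handel and Volberg [13] proved that Rademacher type implies Enflo type. The splitting in Lemma 1 is the classical reduction of type 2 to vectors of equal norm, attributed to Pisier (see [14]). Concentration has been used before to show that a mean solves a mean-field equation approximately, for instance by Luczak and McDiarmid [15]. Here this last idea is applied to the deterministic flow started from an empirical measure, inside the telescoping sum of [6, 7].

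## 2. Preliminaries

### 2.1. Norms and classes of functions

Fix a Borel measurable metric $\varrho$ on $E$ and a point $x_0$. Let $\mathcal P$ be the set of probability measures that integrate $\varrho(x_0,\cdot)$. Let $\mathcal L$ be the set of Borel functions that are 1-Lipschitz for $\varrho$. The letter $\sigma$ denotes a multiple of a difference of two elements of $\mathcal P$, and

$$\|\sigma\|=\sup_{f\in\mathcal L}|\sigma f|,\qquad v(\nu)^2=1\vee\iint\varrho(x,y)^2\,\nu(dx)\nu(dy).$$

If $\varrho\le1$, then $v\equiv1$. The *total variation case* is $\varrho(x,y)=1_{x\ne y}$. There $\mathcal L$ consists of the functions of oscillation at most one, and $\|\sigma\|=\sup_A|\sigma(A)|$. Other choices give Wasserstein distances and weighted total variation norms.

We write $m^N(x)=N^{-1}\sum_i\delta_{x_i}$. The empirical measure of $N$ independent points with law $\nu$ is $m_\nu^N$. The variables $\varepsilon_i$ are independent uniform signs.

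A *class* $\mathcal H$ is a countable subset of a multiple of $\mathcal L$. Put $\|\sigma\|_{\mathcal H}=\sup_{h\in\mathcal H}|\sigma h|$ and

$$R_N(\mathcal H)=\frac1N\sup_{\|\sigma_i\|\le1}E\Big\|\sum_{i=1}^N\varepsilon_i\sigma_i\Big\|_{\mathcal H},\qquad e_N(\mathcal H)=\sup_\nu E\|m^N_\nu-\nu\|_{\mathcal H}.$$

We use the following standard facts, together with the Efron–Stein inequality; see [1].

* If $U$ is a function of $N$ independent variables and changes by at most $c$ when one of them is changed, then
$$Ee^{\lambda(U-EU)}\le e^{\lambda^2Nc^2/8},\qquad\lambda\in\mathbb R. \tag{3}$$
* If a countable centered process satisfies $Ee^{\lambda(X_h-X_{h'})}\le e^{\lambda^2\tau(h,h')^2/2}$ for a pseudometric $\tau$ with covering numbers $\mathcal N(u)$, then $E\sup_h|X_h-X_{h_0}|\le C\int_0^{\operatorname{diam}}\sqrt{\log\mathcal N(u)}\,du$. This is Dudley's bound.
* The indicators of a countable family of sets of Vapnik–Chervonenkis (VC) dimension $V\ge1$ satisfy $e_N\le C\sqrt{V/N}$.

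**Lemma 1.** *Let $\mathcal H$ be a class.*

(i) *If $\|\sigma_i\|\le1$ and $a_i\in\mathbb R$, then*
$$E\Big\|\sum_{i=1}^N\varepsilon_ia_i\sigma_i\Big\|_{\mathcal H}\le2\sqrt3\,NR_N(\mathcal H)\Big(\frac1N\sum_{i=1}^Na_i^2\Big)^{1/2}.$$

(ii) *In the total variation case, $e_N(\mathcal H)\le R_N(\mathcal H)\le4e_N(\mathcal H)$.*

*Proof.* (i) Put $a=(N^{-1}\sum a_i^2)^{1/2}$ and discard the terms with $a_i=0$. Let $S_i$ be independent sums of $k_i=\lceil a_i^2/a^2\rceil$ signs, so that $\sum k_i\le2N$. Hölder's inequality and $ES_i^4\le3k_i^2$ give $E|S_i|\ge\sqrt{k_i/3}$. Thus $c_i=|a_i|/E|S_i|\le\sqrt3\,a$.

By Jensen's inequality in the variables $|S_i|$, the left side is at most $E\|\sum S_ic_i\sigma_i\|_{\mathcal H}$. This is a Rademacher sum of at most $2N$ measures of norm at most $\sqrt3\,a$. Splitting it into two groups proves (i).

(ii) The first inequality is the usual symmetrization. For the second, note that every $\sigma$ with $\|\sigma\|\le1$ is a mixture of measures $\delta_x-\delta_y$. By convexity we may take $\sigma_i=\delta_{x_i}-\delta_{y_i}$.

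Choose independent uniform indices $I_1,\dots,I_N$. Let $(X_l,X_l')$ be $(x_{I_l},y_{I_l})$ if $\varepsilon_l=1$, and $(y_{I_l},x_{I_l})$ otherwise. Each of $X$ and $X'$ is an i.i.d. sample from the same law, so

$$E\Big\|\sum_l\varepsilon_l\sigma_{I_l}\Big\|_{\mathcal H}=N\,E\|m^N(X)-m^N(X')\|_{\mathcal H}\le2Ne_N(\mathcal H).$$

By Jensen's inequality, keeping only the first occurrence of each index does not increase the left side. The remaining sum has the law of $\sum_i\chi_i\varepsilon_i\sigma_i$, where $\chi_i$ indicates that $i$ was drawn and $\chi$ is independent of $\varepsilon$. The $\chi_i$ have a common mean, which is at least $1/2$. Applying Jensen's inequality in $\chi$ completes the proof. □

### 2.2. Lipschitz functions of empirical measures

In this subsection $\Psi:\mathcal P\to\mathcal P$ is measurable and $\beta$-Lipschitz, $v(\nu)<\infty$, and $Z=\Psi(m^N_\nu)$. The mean measure $EZ$ belongs to $\mathcal P$.

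**Lemma 2.** *For every class $\mathcal H$,*
$$E\|Z-EZ\|_{\mathcal H}\le11\,\beta\,v(\nu)\,R_N(\mathcal H).$$

*Proof.* Let $X,X'$ be independent samples of size $N$ from $\nu$. For $\xi\in\{0,1\}^N$, obtain $X^\xi$ from $X$ by substituting $X_i'$ for $X_i$ whenever $\xi_i=1$. Set

$$G(\xi)=\Psi(m^N(X^\xi)),\qquad D_i(\xi)=G(\xi^{(i)})-G(\xi),$$

where $\xi^{(i)}$ is $\xi$ with its $i$th coordinate flipped.

Let $E_t$ integrate independent Bernoulli($t$) coordinates $\xi_i$, and put $u(t)=E_tG(\xi)$. Then $u(0)$ and $u(1)$ are independent copies of $Z$. Hence

$$E\|Z-EZ\|_{\mathcal H}\le E\|u(1)-u(0)\|_{\mathcal H}\le\int_0^1E\|u'(t)\|_{\mathcal H}\,dt.$$

Define $w_t(0)=1/(2(1-t))$ and $w_t(1)=-1/(2t)$. The variable $w_t(\xi_i)$ is centered and has variance $1/(4t(1-t))$. Integrating $w_t(\xi_i)D_i(\xi)$ over $\xi_i$ gives $G|_{\xi_i=1}-G|_{\xi_i=0}$. Therefore

$$u'(t)=E_t\sum_iw_t(\xi_i)D_i(\xi).$$

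For fixed $\xi$, exchanging $X_i$ and $X_i'$ wherever $\xi_i=1$ shows that $(D_i(\xi))_i$ has the law of $(D_i(0))_i$. Also $\|D_i(0)\|\le\beta\varrho(X_i,X_i')/N$. Jensen's inequality, symmetrization of the weights and Lemma 1(i) now give

$$E\|u'(t)\|_{\mathcal H}\le2\,EE_t\Big\|\sum_i\varepsilon_iw_t(\xi_i)D_i(0)\Big\|_{\mathcal H}\le\frac{2\sqrt3\,\beta\,v(\nu)R_N(\mathcal H)}{\sqrt{t(1-t)}}.$$

Integrate in $t$ and use $2\sqrt3\,\pi<11$. □

**Lemma 3.** *Consider the total variation case. Let $P(\mu)=\mu^{\otimes M}g$, where $g$ is bounded, measurable, and changes by at most $c$ when one coordinate is changed. Then*
$$|EP(Z)-P(EZ)|\le cM^2\beta^2/N.$$

*Proof.* Along a segment $\mu+t\sigma$ in $\mathcal P$, the second derivative of $P$ has $M(M-1)$ terms. In each, two coordinates of $g$ are integrated against $\sigma$. The first integration gives a function bounded by $c\|\sigma\|$, so each term is at most $2c\|\sigma\|^2$ in absolute value. Consequently

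$$|P(\mu+\sigma)-P(\mu)-\sigma h_\mu|\le cM^2\|\sigma\|^2$$

for a bounded function $h_\mu$ depending measurably on $\mu$.

Apply this along the martingale $Z_i=E(Z\mid X_1,\dots,X_i)$, where $X$ is the sample. Its $N$ increments have norm at most $\beta/N$, and the linear terms have mean zero. □

## 3. Measure-valued processes

### 3.1. Interacting particle systems

**3.1.1. The particle system.** From now on the maps $\phi_n:\mathcal P\to\mathcal P$ are measurable and Lipschitz. Put $\nu_0=\eta_0$ and $\nu_n=\phi_n(\eta^N_{n-1})$. Given the past, $\eta^N_n$ is the empirical measure of $N$ independent points with law $\nu_n$. This is system (17) of [6].

Write $\phi_{p,n}=\phi_n\circ\cdots\circ\phi_{p+1}$, with $\phi_{n,n}$ the identity, and let $\beta_{p,n}$ be its Lipschitz constant. The system is *stable* if

$$\beta_{p,n}\le\kappa\theta^{n-p}\qquad\text{for some }\kappa\ge1,\ 0<\theta<1\text{ and all }p\le n. \tag{4}$$

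Equivalently, the one-step constants are bounded and $\sup_p\beta_{p,p+j}<1$ for some $j$. Stability implies

$$B:=\sup_n\sum_{p=0}^n\beta_{p,n}\le\frac\kappa{1-\theta}.$$

We also put

$$s_n^2=\sum_{p=0}^n\beta_{p,n}^2,\qquad\bar v_n=\max_{p\le n}\big(Ev(\nu_p)^2\big)^{1/2},$$

and assume that $\bar v_n<\infty$. If $\varrho\le1$, then $\bar v_n=1$. In that case we measure the uniform error by

$$\mathcal E_N=\sup_{\eta_0}\ \sup_{n\ge0}\ \sup_{f\in\mathcal L}\big(E|\eta^N_nf-\eta_nf|^2\big)^{1/2}.$$

For unbounded $\varrho$, suppose that $U\ge\varrho(x_0,\cdot)^2$ satisfies $\eta_0U<\infty$ and $\phi_n(\mu)U\le\lambda\,\mu U+c$ for all $n,\mu$, with $0\le\lambda<1$ and $c\ge0$. Since $E\eta^N_pU=E\nu_pU$, we then have $\bar v_n^2\le1+4\eta_0U+4c/(1-\lambda)$ for all $n$ and $N$.

**3.1.2. Convergence of the algorithm.** The first theorem involves only the one-step bias

$$b_N=\sup_n\sup_\nu\|E\phi_n(m^N_\nu)-\phi_n(\nu)\|.$$

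**Theorem 1.** *Suppose that the system is stable in total variation.*

(i) *If $b_N\to0$, then $\mathcal E_N\to0$. If $\phi_n$ does not depend on $n$, then $\mathcal E_N\ge b_N$, so the converse holds as well.*

(ii) *If $b_M\le aM^{-s}$ for all $M\ge1$, where $0<s\le1$, then*
$$\mathcal E_N\le C(a,s,\kappa,\theta)\,N^{-s/(1+s)}.$$

To avoid the loss in the exponent, we use the following extension of (2), for a general metric $\varrho$.

**(H)** *For all $n\ge1$, $\nu\in\mathcal P$ and $f\in\mathcal L$, there is a class $\mathcal H_n(\nu,f)$ such that*
$$|\phi_n(\mu)f-\phi_n(\nu)f|\le\|\mu-\nu\|_{\mathcal H_n(\nu,f)}\qquad\text{for all }\mu\in\mathcal P,$$
*and $r_n(N):=\sup_{\nu,f}R_N(\mathcal H_n(\nu,f))$ is finite.*

**Theorem 2.** *Under* (H), *for all $n$, $N$ and $f\in\mathcal L$,*

$$\big(E|\eta^N_nf-\eta_nf|^2\big)^{1/2}\le\bar v_n\Big(\frac{s_n}{\sqrt N}+11\sum_{0\le p\le q<n}\beta_{p,q}\,r_{q+1}(N)\,\beta_{q+1,n}\Big). \tag{5}$$

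*If in addition $B<\infty$ and $r_n(N)\le r(N)$ for all $n$, then*

$$\big(E|\eta^N_nf-\eta_nf|^2\big)^{1/2}\le\bar v_n\Big(\frac B{\sqrt N}+11B^2r(N)\Big)\qquad\text{for all }n. \tag{6}$$

For comparison with [6], take the total variation case. Suppose that (2) holds with $\alpha_n(\nu,f)\sum_h\operatorname{osc}(h)\le a$ for all $n$, $\nu$ and $f\in\mathcal L$. The class of all sums $\alpha_n(\nu,f)\sum_h\pm h$ gives (H) with $r(N)=a/\sqrt N$, and the maps are automatically Lipschitz.

The induction of [6] produces powers of $a$ that grow with $n$. By contrast, (6) is independent of $n$ for a stable system, however large $a$ is. If the maps are only nonexpansive, (5) is $O((1+a)n^2/\sqrt N)$ for $n\ge1$. By Lemma 1(ii), the finite sets may moreover be replaced by any classes on which independent samples converge uniformly at the rate $N^{-1/2}$.

For a Wasserstein norm, $R_N$ measures the difference quotients of a class, and these can be far more complex than the class itself. The next result uses only uniform covering numbers.

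**Theorem 3.** *Suppose that $\varrho\le1$, that the system is stable for $\varrho$, and that every $\phi_n$ is $L$-Lipschitz in total variation, with $L\ge1$. Suppose that* (H) *holds with classes contained in $\alpha\mathcal L$. Assume that, for $0<u\le1$, each class is covered by at most $(A/u)^k$ supremum-norm balls of radius $\alpha u$, where $A\ge e$ and $k\ge1$. Then*
$$\mathcal E_N\le C(\kappa,\theta,L,A)\,\frac{1+\alpha\sqrt k}{\sqrt N}.$$

All three theorems rest on one decomposition. For $0\le p\le q$, define

$$\delta_{p,q}=\sup_{\nu:\,v(\nu)<\infty}\frac{\|E\phi_{q+1}(Z)-\phi_{q+1}(EZ)\|}{v(\nu)},\qquad Z=\phi_{p,q}(m^N_\nu), \tag{7}$$

and put $\Delta_n=\sum_{0\le p\le q<n}\delta_{p,q}\,\beta_{q+1,n}$.

**Proposition 1.** *For every $f\in\mathcal L$,*

$$\big(E|\eta^N_nf-\eta_nf|^2\big)^{1/2}\le\bar v_n\big(s_n/\sqrt N+\Delta_n\big). \tag{8}$$

*If $\varrho\le1$, then for every $t>0$ and every class $\mathcal F\subset\mathcal L$,*

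$$P\big(|\eta^N_nf-\eta_nf|>\Delta_n+t\big)\le2e^{-2Nt^2/s_n^2}, \tag{9}$$

$$E\|\eta^N_n-\eta_n\|_{\mathcal F}\le11R_N(\mathcal F)\sum_{p=0}^n\beta_{p,n}+\Delta_n. \tag{10}$$

We first deduce the theorems. Each proof bounds $\Delta_n$, so it also yields (9) and (10) with explicit rates when $\varrho\le1$.

*Proof of Theorem 1.* Fix $f\in\mathcal L$ and $M\ge1$. Put $F(\mu)=\phi_{q+1}(\mu)f$ and $P(\mu)=EF(m_\mu^M)$. Then $|F-P|\le b_M$. Also $P(\mu)=\mu^{\otimes M}g$, where $g=F\circ m^M$ changes by at most $\kappa/M$ in each coordinate. Lemma 3 gives

$$\delta_{p,q}\le2b_M+\kappa M\beta_{p,q}^2/N.$$

Since $\mathcal P$ has diameter at most one, $\|Z-EZ\|\le\beta_{p,q}$. Hence we also have $\delta_{p,q}\le\kappa\beta_{p,q}$. By (4) and (8),

$$\mathcal E_N\le\frac B{\sqrt N}+B\sum_{j\ge0}\min\Big\{\kappa^2\theta^j,\ \inf_M\Big(2b_M+\frac{\kappa^3M\theta^{2j}}N\Big)\Big\}.$$

If $b_M\to0$, the series tends to zero by dominated convergence. In the homogeneous case, $\mathcal E_N\ge b_N$ follows from $E\eta^N_1=E\phi_1(m^N_{\eta_0})$.

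For (ii), set $t=\theta^{2j}/N\le1$ and take $M=\lceil t^{-1/(1+s)}\rceil$. The $j$th term is then at most $2(a+\kappa^3)t^{s/(1+s)}$. Sum over $j$ and note that $s/(1+s)\le1/2$. □

*Proof of Theorem 2.* Let $Z$ be as in (7). Apply (H) at the deterministic measure $EZ$, and then Lemma 2. For $f\in\mathcal L$ this gives

$$|E\phi_{q+1}(Z)f-\phi_{q+1}(EZ)f|\le E\|Z-EZ\|_{\mathcal H_{q+1}(EZ,f)}\le11\,\beta_{p,q}\,v(\nu)\,r_{q+1}(N).$$

Thus $\delta_{p,q}\le11\beta_{p,q}r_{q+1}(N)$, and (8) gives (5). To obtain (6), sum first over $p$ and then over $q$, and use $s_n\le B$. □

*Proof of Theorem 3.* Let $Z$ be as in (7), and put $j=q-p$ and $\mathcal H=\mathcal H_{q+1}(EZ,f)$. Changing one sample point moves $Z$ by at most $\kappa\theta^j/N$ in the norm associated with $\varrho$, and by at most $L^j/N$ in total variation. For $h,h'\in\mathcal H$, it therefore changes $Z(h-h')$ by at most $2\tau(h,h')/N$, where

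$$\tau(h,h')=\kappa\min\{\alpha\theta^j,\ L^j\|h-h'\|_\infty\}.$$

By (3), Dudley's bound applies to $X_h=\sqrt N(Z-EZ)h$ with the pseudometric $\tau$. Moreover $E|X_h|\le\alpha\kappa\theta^j$ for each $h$.

The diameter of $\tau$ is at most $\alpha\kappa\theta^j$. Its covering number at radius $\alpha\kappa\theta^ju$ is at most $(2A(L/\theta)^j/u)^k$. Consequently

$$E\|Z-EZ\|_{\mathcal H}\le C(\kappa,\theta,L,A)\,\alpha\,\theta^j\sqrt{k(j+1)/N}.$$

By (H), the same bound holds for $\delta_{p,q}$. It is summable in $j$, and (8) concludes the proof. □

*Proof of Proposition 1.* Fix $p$ and $\nu$ with $v(\nu)<\infty$. For $q\ge p$, put $z_q=E\phi_{p,q}(m^N_\nu)$. Then $z_p=\nu$, and (7) says that these means solve (1) approximately:

$$\|z_{q+1}-\phi_{q+1}(z_q)\|\le v(\nu)\delta_{p,q}.$$

From the identity

$$z_n-\phi_{p,n}(\nu)=\sum_{q=p}^{n-1}\big[\phi_{q+1,n}(z_{q+1})-\phi_{q+1,n}(\phi_{q+1}(z_q))\big]$$

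we obtain

$$\|E\phi_{p,n}(m^N_\nu)-\phi_{p,n}(\nu)\|\le v(\nu)\sum_{q=p}^{n-1}\delta_{p,q}\beta_{q+1,n}. \tag{11}$$

Now write

$$\eta^N_n-\eta_n=\sum_{p=0}^n\big[\phi_{p,n}(\eta^N_p)-\phi_{p,n}(\nu_p)\big]=\sum_{p=0}^n(V_p+W_p),$$

where $W_p$ is the conditional mean of the $p$th bracket given the particles before time $p$. By (11) and Minkowski's inequality, $\sum_pW_pf$ has $L^2$ norm at most $\bar v_n\Delta_n$.

The variables $V_pf$ are martingale differences. Moving one particle at time $p$ from $x$ to $y$ changes $V_pf$ by at most $\beta_{p,n}\varrho(x,y)/N$. The Efron–Stein inequality bounds its conditional variance by $\beta_{p,n}^2v(\nu_p)^2/N$. This proves (8).

If $\varrho\le1$, then $\|\sum_pW_p\|\le\Delta_n$ almost surely. Successive conditioning in (3) gives $E\exp(\lambda\sum_pV_pf)\le\exp(\lambda^2s_n^2/(8N))$, which implies (9). Applying Lemma 2 conditionally to each $V_p$ gives (10). □

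**Remark 1.** When $\varrho\le1$, the proofs use only that $\eta^N_p$ is conditionally an average of $N$ i.i.d. random probability measures with mean $\nu_p$. The upper bounds therefore also hold for the branching systems of [6, Section 3.2], with $N$ equal to the number $N_1$ of roots.

### 3.2. Optimality of the rates

Throughout this subsection we use total variation. We make no claim of optimality for the dependence on the stability constants.

**Proposition 2.** *Suppose that $E$ has at least two points. For every class $\mathcal H\subset\mathcal L$ and every $N$, there is a homogeneous system with $B\le2$ that satisfies* (H) *with the class $\mathcal H$ and has $\mathcal E_N\ge R_N(\mathcal H)/16$.*

*Proof.* Choose $\lambda$ with $E\|m^N_\lambda-\lambda\|_{\mathcal H}\ge e_N(\mathcal H)/2$, and choose $x\ne y$. Put

$$\phi(\mu)=t(\mu)\delta_x+(1-t(\mu))\delta_y,\qquad t(\mu)=\tfrac12\|\mu-\lambda\|_{\mathcal H}.$$

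This map satisfies (H) and is $1/2$-Lipschitz. Starting from $\eta_0=\lambda$, we have $\eta_1(\{x\})=0$ and $E\eta^N_1(\{x\})\ge e_N(\mathcal H)/4$. Apply Lemma 1(ii). □

For $s=1$, the rate in Theorem 1 is that of the initial sampling error, so it cannot be improved. The next result treats the remaining values.

**Proposition 3.** *Let $0<s<1$. There are $a,c>0$ such that, for every sufficiently large $N$, some system satisfies* (4) *with $\kappa=36$ and $\theta=1/2$, has $b_M\le aM^{-s}$ for all $M$, and has*
$$E\eta^N_2f-\eta_2f\ge cN^{-s/(1+s)}\qquad\text{for some }f\in\mathcal L.$$

*Proof.* The first map will form long tuples from a sample. The second will detect that different tuples share coordinates. Put

$$D=\lceil N^{s/(1+s)}\rceil,\qquad K=\lceil8D\log(2D)\rceil,\qquad k=2\lceil8N/D^2\rceil.$$

For large $N$ we have $D^2\le N$, so $16\le16N/D^2\le k\le18N/D^2$.

Let $E$ be the disjoint union of $[0,1]$, $T=[0,1]^D$ and a point $\partial$. Let $\eta_0$ be Lebesgue measure on $[0,1]$, and divide $[0,1]$ into $D$ intervals $A_j$ of equal length. The maps $\phi_n$, $n\ge3$, are constant. We shall use the elementary inequality

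$$\mu(A)\,\|\mu(\cdot\mid A)-\mu'(\cdot\mid A)\|\le|\mu-\mu'|(A),\qquad\mu(A),\mu'(A)>0. \tag{12}$$

A term containing an undefined conditional law will always have coefficient zero, and is read as zero.

*Step 1: the first map.* Set

$$\chi(\mu)=E\min_jm^K_\mu(A_j),\qquad\Pi(\mu)=\bigotimes_{j=1}^D\mu(\cdot\mid A_j),$$

$$\phi_1(\mu)=\chi(\mu)\Pi(\mu)+(1-\chi(\mu))\delta_\partial .$$

We have $\chi(\mu)\le\min_j\mu(A_j)\le1/D$. Maximal coupling of the samples shows that $\chi$ is 1-Lipschitz. Summing (12) over the intervals then shows that $\phi_1$ is 3-Lipschitz.

The interval counts of $m^M_\mu$ determine $\chi(m^M_\mu)$. Given these counts, if they are all positive, $\Pi(m^M_\mu)$ has mean $\Pi(\mu)$. The bias of $\phi_1$ at $\mu$ is therefore $|E\chi(m^M_\mu)-\chi(\mu)|$.

Let $\gamma(l)$ be the expected smallest interval count among $l$ independent draws from $\mu$, so that $\chi(\mu)=\gamma(K)/K$. A least occupied interval has count at most $l/D$, and the minimum increases only if the next draw falls in it. If $\mu(A_j)\ge2/D$ and $l\ge K/2$, Chernoff's bound shows that the count of $A_j$ is at most $l/D$ with probability at most $e^{-l/(4D)}\le1/D$. Hence $\gamma(l+1)-\gamma(l)\le3/D$ for $l\ge K/2$. Together with $\gamma(K)\le K/D$, this gives

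$$\gamma(K)-\gamma(l)\le3(K-l)/D,\qquad0\le l\le K. \tag{13}$$

Now draw $K$ points from $m^M_\mu$ by choosing indices with replacement. The number $K'$ of distinct indices satisfies $E(K-K')\le K^2/(2M)$. Given the indices, the interval counts have the form $\sum_{l=1}^Ka_l1_{A_j}(X_l)$. Here the $X_l$ are i.i.d. with law $\mu$, and the $a_l$ are nonnegative integers with sum $K$, of which $K'$ are positive.

Deleting repetitions shows that the expected minimum is at least $\gamma(K')$. Averaging over permutations of the $a_l$, and using concavity of the minimum, shows that it is at most $\gamma(K)$. By (13),

$$|E\chi(m^M_\mu)-\chi(\mu)|\le\min\Big\{\frac1D,\frac{3K}{2DM}\Big\}\le D^{s-1}\Big(\frac{3K}{2D}\Big)^sM^{-s}. \tag{14}$$

Since $s<1$, the coefficient of $M^{-s}$ is bounded in $D$. Chernoff's bound also gives

$$\chi(\eta_0)\ge\frac1{2D}\big(1-De^{-K/(8D)}\big)\ge\frac1{4D}. \tag{15}$$

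*Step 2: the second map.* Say that two points of $T$ *collide* if they agree in some coordinate. For a list of $k$ points, let $kg$ be the least number of deletions that leaves no collision. Then $0\le g\le1$, and changing one point changes $g$ by at most $1/k$.

It follows that $G(\lambda)=\lambda^{\otimes k}g$ is 1-Lipschitz. Replacing repeated indices by fresh draws also gives

$$|EG(m^l_\lambda)-G(\lambda)|\le k/(2l). \tag{16}$$

Define

$$w(t)=\frac t{1+Dt},\qquad F(\mu)=w(\mu(T))\,G(\mu(\cdot\mid T)),$$

$$\phi_2(\mu)=F(\mu)\delta_0+(1-F(\mu))\delta_\partial .$$

The function $w$ is 1-Lipschitz and $w(t)\le\min(t,1/D)$. By (12), $\phi_2$ is 3-Lipschitz. This proves the stated stability.

For $t,u\ge0$,

$$|w(u)-w(t)-w'(t)(u-t)|\le D(u-t)^2/(1+Dt)^2.$$

Hence $|Ew(m^M_\mu(T))-w(\mu(T))|\le1/(4M)$. Condition on the number $l$ of sample points in $T$, and use (16) with $w(l/M)\le l/M$. This gives

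$$|EF(m^M_\mu)-F(\mu)|\le\min\{1/D,\ k/M\}\le D^{s-1}k^sM^{-s}\le18M^{-s}. \tag{17}$$

Inequalities (14) and (17) prove the bound on $b_M$.

*Step 3: the error.* Take $f=1_{\{0\}}$. The marginals of $\Pi(\eta_0)$ have no atoms, so $\eta_2f=0$.

Suppose that the interval counts $n_j$ of the initial particles are all positive. Under $\Pi(\eta^N_0)$ the coordinates are independent, and the $j$th is uniform on $n_j$ points. Since $\sum_j1/n_j\ge D^2/N\ge16/k$, a given list of $k/2$ independent points has no collision with probability at most

$$\exp\Big(-\binom{k/2}2\sum_j\frac1{n_j}\Big)\le e^{-k}.$$

A list of $k$ points has at most $2^k$ such sublists. Thus $g\ge1/2$ with probability at least $1/2$, and $G(\Pi(\eta^N_0))\ge1/4$.

As $w(t)\ge t/2$ on $[0,1/D]$, we obtain $F(\phi_1(\eta^N_0))\ge\chi(\eta^N_0)/8$. This also holds if an interval is empty. By (14), (15) and (17),

$$E\eta^N_2f=EF(\eta^N_1)\ge\frac18\Big(\frac1{4D}-\frac{3K}{2DN}\Big)-\frac kN.$$

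Since $K/N\to0$ and $k/N\le18/D^2$, the right side is at least $1/(40D)$ for large $N$. □

**Remark 2.** A single system already rules out every larger exponent. Carry out the construction for all large $N=2^i$, with disjoint spaces $T_i$. Mix the first maps with weights proportional to $i^{-2}$, and do the same with the second maps. The Lipschitz and bias bounds are preserved, and $\eta_2f$ remains zero. Step 3 gives an error of at least $c'i^{-4}N^{-s/(1+s)}-aN^{-s}$ at $N=2^i$.

### 3.3. Examples

**3.3.1. Master equations.** Work in total variation. Let $\phi(\mu)=\mu K_\mu$, where the Markov kernels satisfy

$$\|K_\mu(x,\cdot)-K_\nu(x,\cdot)\|\le|(\mu-\nu)(a(x,\cdot))|,\qquad|a|\le\ell,$$

and $a$ is merely measurable. This covers the recursion

$$X_n=X_{n-1}+F(X_{n-1},V*\eta_{n-1}(X_{n-1}))+W_n$$

on the circle, when $V$ is bounded, $F$ is uniformly Lipschitz in its second argument, and the noise has a density of bounded variation. This recursion is treated in [6, Section 3.3.2] without a rate. We claim that

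$$\mathcal E_N\le(B+9\ell B^2)/\sqrt N\qquad\text{whenever }B<\infty.$$

Indeed, let $Z$ be as in (7), and put $z=EZ$. For $f\in\mathcal L$,

$$\phi(Z)f-\phi(z)f=(Z-z)(K_zf)+Z(K_Zf-K_zf).$$

The first term is centered. The second is at most $P(Z)^{1/2}$ in absolute value, where

$$P(\mu)=\int\big[(\mu-z)(a(x,\cdot))\big]^2\mu(dx).$$

We have $P(z)=0$ and $P(\mu)=\mu^{\otimes3}g$ with $|g|\le4\ell^2$. Lemma 3 gives $EP(Z)\le72\ell^2\beta_{p,q}^2/N$. Thus $\delta_{p,q}\le9\ell\beta_{p,q}/\sqrt N$, and (8) proves the claim.

**3.3.2. Collision models.** Let $E$ be a compact subset of a $d$-dimensional normed space, with diameter at most one and the induced metric. Let $\phi(\mu)=\mu^{\otimes r}Q$, where $Q$ is a Markov kernel from $E^r$ to $E$ such that

$$\|Q(x,\cdot)-Q(y,\cdot)\|\le\sum_{i=1}^r\ell_i\,\varrho(x_i,y_i),\qquad\sum_i\ell_i\le\theta<1.$$

The particle system is the population dynamics algorithm for a recursive distributional equation; compare [17]. Measuring each sampling error in the Wasserstein norm gives the time-uniform rate $N^{-1/d}$ for $d\ge3$. Theorem 3 gives

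$$\mathcal E_N\le C(r,\theta)\sqrt{d/N}.$$

To verify its hypotheses, fix $f\in\mathcal L$. Let $h_{i,x}$ be $Qf$ as a function of its $i$th coordinate, with the others fixed at $x$. Replacing the factors of $\mu^{\otimes r}$ one at a time shows that $\phi$ is $\theta$-Lipschitz for $\varrho$ and $r$-Lipschitz in total variation.

The same replacement proves (H) with the class $\{rh_{i,x}\}$, where $i\le r$ and $x$ ranges over a countable dense set. Finally, $\|h_{i,x}-h_{i,y}\|_\infty\le\max_j\varrho(x_j,y_j)$, and $E$ has a $u$-net of size at most $(3/u)^d$ for $0<u\le1$. We may therefore take $\alpha=r$, $A=6$ and $k=rd$.

## 4. Application to nonlinear filtering with feedback

Fix a sequence of observations, and suppose that the likelihoods can be normalized so that $1\le g_n\le\Gamma$. If the signal is steered using the current conditional law, the prediction equation takes the form

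$$\phi_n(\mu)f=\frac{\mu(g_nK_{n,\mu}f)}{\mu(g_n)}.$$

Assume that, in total variation and for all values of the arguments,

$$\|K_{n,\nu}(x,\cdot)-K_{n,\nu}(y,\cdot)\|\le\vartheta,\qquad\|K_{n,\mu}(x,\cdot)-K_{n,\nu}(x,\cdot)\|\le\ell\sup_{S\in\mathcal S}|\mu(S)-\nu(S)|,$$

where $\mathcal S$ is a countable family of VC dimension $V\ge1$.

For instance, the feedback may be a Lipschitz function of the Kolmogorov distance from $\mu$ to a nonatomic target law on the line. This distance is not differentiable at the target. Nor does it satisfy an inequality of the form (2) there, because finitely many integrals do not determine the target.

**Corollary 1.** *Under these assumptions, if $B<\infty$, then*
$$\mathcal E_N\le CB^2\,\frac{1+\Gamma\vartheta+\ell\sqrt V}{\sqrt N}$$
*with a universal constant $C$. The inequality $\Gamma\vartheta+\ell<1$ is sufficient for $B<\infty$, whatever the value of $V$.*

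*Proof.* For $f\in\mathcal L$, put $h=g_n(K_{n,\nu}f-\phi_n(\nu)f)$. Then $\nu h=0$. The second factor of $h$ takes values in an interval of length $\vartheta$ containing zero, so $\operatorname{osc}(h)\le\Gamma\vartheta$. Moreover,

$$\phi_n(\mu)f-\phi_n(\nu)f=\frac{\mu\big(g_n(K_{n,\mu}f-K_{n,\nu}f)\big)+(\mu-\nu)h}{\mu(g_n)}.$$

Thus (H) holds with the class $\{\ell1_S\pm h:S\in\mathcal S\}$, and $\phi_n$ is $(\Gamma\vartheta+\ell)$-Lipschitz. Lemma 1(ii) and the VC bound give $r_n(N)\le C(\Gamma\vartheta+\ell\sqrt V)/\sqrt N$. Apply (6). □

When $\ell=0$, this is equation (29) of [6], for which the time-uniform Monte Carlo rate under mixing assumptions is classical [9]. The corollary retains that rate when the feedback destroys both the Feynman–Kac form and differentiability, provided the flow remains stable.
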